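\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{co}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{The price of universal robustification in Banach spaces}
\end{center}

\begin{abstract}
We determine the worst-case cost of making a root-$n$, asymptotically Gaussian estimator robust to $l$ adversarial outliers. In every infinite-dimensional separable Banach space whose supremal Rademacher type is $p$, we construct problems in which every estimator has error at least of order $l^{1/p-1/2}/\sqrt n$, although the finite-dimensional distributions of the initial estimator converge almost exponentially fast. Hence in $C[0,1]$, and in $L_p$ for $1\le p<2$, no universal procedure keeps the root-$n$ rate under any diverging number of outliers. A new procedure attains the bound if the space has type $p$, the normalized errors are uniformly square integrable, their projections converge uniformly at Wasserstein rate $n^{-r}$, and $l\le n^{r/(2r+1)}$. Under the same conditions on the errors, with $l=o(n^{r/(2r+1)})$, we recover the original Gaussian limit in spaces of type 2. If the outliers are independent of the sample, we recover it in every separable Banach space.\\\\
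\textbf{Keywords:} robust estimator, adversarial contamination, minimax lower bound, Rademacher type, asymptotic normality, Reed--Muller code
\end{abstract}
\tableofcontents

\section{Introduction}

In this paper we ask how much accuracy is lost when $l$ out of $n$ observations are replaced by outliers, if all we know is that some estimator is asymptotically Gaussian on clean data. The question comes from \citet{PR}. Their Quantile-of-Estimators (QoE) procedure applies an initial estimator to disjoint blocks and returns a quantile of the results. In $\R^d$, a Berry--Esseen rate $n^{-r}$ for the initial estimator makes the QoE asymptotically normal under $O(n^\gamma)$ outliers, for every $\gamma<r/(2r+1)$. They also propose the procedure for function spaces such as $C[0,1]$ and $L_p[0,1]$. There, under growing contamination, they prove convergence of the finite-dimensional distributions. They obtain weak convergence in Lebesgue spaces under an extra moment hypothesis on the QoE itself.

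We show that the step from finite-dimensional distributions to the norm is in general impossible, for the QoE and for every other estimator. Let $p\in[1,2]$ be the supremum of the Rademacher types of an infinite-dimensional separable Banach space. We construct problems in which an error of order
\begin{equation}\label{rate}
l^{1/p-1/2}\big/\sqrt n
\end{equation}
is unavoidable. In these problems the initial estimator is unbiased and has any prescribed Gaussian limit. Its finite-dimensional distributions converge at any prescribed subexponential speed. The bound applies to estimators that know the model and see the whole contaminated sample.

Our second contribution is a procedure that attains (\ref{rate}) in spaces of type $p$, for all $l\le n^{r/(2r+1)}$. It requires uniformly square integrable normalized errors and a Wasserstein rate $n^{-r}$ for their projections, uniformly over the dual ball. Under the same conditions, the factor $l^{1/p-1/2}$ disappears when the outliers are independent of the clean sample, as in the model of \citet{Huber}. In this range of $l$, the worst-case errors are of the following orders.
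\begin{center}
\begin{tabular}{l|cc}
&adversarial outliers&independent outliers\\\hline
$L_p$, $2\le p<\infty$&$1/\sqrt n$&$1/\sqrt n$\\
$L_p$, $1\le p<2$&$l^{1/p-1/2}/\sqrt n$&$1/\sqrt n$\\
$C[0,1]$&$\sqrt{l/n}$&$1/\sqrt n$
\end{tabular}
\end{center}
Wherever the entry is $1/\sqrt n$ and $l=o(n^{r/(2r+1)})$, we also recover the Gaussian limit of the initial estimator, with the same covariance.

For general initial estimators the benchmark is the geometric or metric median of block estimates \citep{Minsker15,HS}, whose error is $O(\sqrt{l/n})$. We show that this is optimal in $C[0,1]$ even for nearly Gaussian initial estimators, and we improve it whenever $p>1$. The lower bounds of \citet{HS} concern the constants of rules that aggregate a given list of points. We know of no earlier lower bound of the form (\ref{rate}).

Much more is known about the mean. \citet{LM}, \citet{Minsker18} and \citet{DL} give estimators for arbitrary norms, whose complexity term is essentially the error of the full sample mean. Their analysis uses the fact that an average of block means is again the sample mean, which has no analogue for other estimators. Type and non-Gaussian obstructions appear in lower bounds for mean estimation in \citet{LNRW} and \citet{AA}, respectively. Our procedure takes Huber estimators of block estimates from \citet{Minsker18}, and its analysis uses generic chaining in the spirit of \citet{BM}. What it adds is the use of different block sizes for two parts of each functional, with the splitting learned from the contaminated data.

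Independent and adversarial outliers were separated for testing by \citet{CHLLN} and for distribution learning by \citet{LBK}; see \citet{BV} for a general comparison. Our example shares with \citet{LBK} the device of rare observations that reveal the parameter and can be forged. Here it has to be combined with an estimator that is nearly Gaussian at every sample size, and this requirement produces the exponent in (\ref{rate}). For independent outliers we enumerate subsamples, as do \citet{BBKL}, and select among them as in \citet{Yat}.

Section \ref{S2} contains the definitions and Section \ref{S3} the main results. These rest on a construction with Reed--Muller codes and on two properties of Huber estimators, which are presented in Section \ref{S4}. The proofs are in the Appendix.

\section{Contamination and type}\label{S2}

Let $\X$ be a separable real Banach space and let $B^*$ be the unit ball of $\X^*$. For a random vector $U$ write $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$.

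A \emph{problem} consists of a family $\mathcal P$ of distributions on some measurable space, a parameter $\theta=\theta(P)\in\X$, and initial estimators $Z_m=Z_m(X_1,\dots,X_m)$, $m\ge1$. For i.i.d.\ observations from $P\in\mathcal P$ we put
\[
W_m=\sqrt m\,(Z_m-\theta).
\]
An \emph{$l$-contamination} of $X_1,\dots,X_n$ replaces the observations in a random set $O$, with $|O|\le l$, by arbitrary random values. It is \emph{independent} if $O$ and these values are jointly independent of $X_1,\dots,X_n$. Estimators denoted by $T$ are always functions of the contaminated sample.

Let $\varepsilon_i$ be independent uniform signs. The space has \emph{type} $p\in[1,2]$ if, for some $K_p$ and all finite sequences,
\[
\Big\|\sum_i\varepsilon_ix_i\Big\|_{L^2}\le K_p\Big(\sum_i\|x_i\|^p\Big)^{1/p}.
\]
Let $p(\X)$ be the supremum of such $p$. It equals $\min(q,2)$ for $L_q$ and $\ell_q$, $1\le q<\infty$, and it equals $1$ for $C[0,1]$ and $c_0$. In these cases it is attained. By the theorem of \citet{MP}, an infinite-dimensional $\X$ contains, for every $N$, a subspace that is $2$-isomorphic to $\ell^N_{p(\X)}$.

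Let $\tau(l)\ge1$ be the least constant for which the type 2 inequality holds for $l$ vectors. Then $\tau(4l)\le2\tau(l)$, and $\tau(l)$ does not increase on passing to a quotient. In a space of type $p$, H\"older's inequality gives
\begin{equation}\label{tau}
\tau(l)\le K_p\,l^{1/p-1/2}.
\end{equation}

\section{The price of robustness}\label{S3}

The following assumption concerns only clean data. We denote by $d_1$ the Wasserstein distance of order one between the laws of two real random variables.

\begin{ass}[Gaussian approximation]\label{A}
There are $r,\kappa>0$ and a centred Gaussian vector $Y$ such that:
\\\textnormal{(i)} $W_m\stackrel d\to Y$ in $\X$, the variables $\|W_m\|^2$ are uniformly integrable, and $v:=\sup_m\|W_m\|_{L^2}\le\kappa$;
\\\textnormal{(ii)} $d_1(f(W_m),f(Y))\le\kappa m^{-r}$ for all $f\in B^*$ and $m\ge1$.
\end{ass}

The law of $Y$ may depend on $P$ and need not be known. Note that $\|Y\|_{L^2}\le v$.

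\subsection{Lower bounds}\label{S31}

Our examples satisfy much more than Assumption \ref{A}. Fix numbers $\delta_m\in(0,1]$ with $\log(1/\delta_m)=o(m)$, and a centred Gaussian vector $Y$. We call a problem \emph{$\delta$-Gaussian with limit $Y$} if, under every $P$, we have $W_m\stackrel d=Y+\xi_m$, where $\xi_m$ is centred and independent of $Y$, and
\[
\|\xi_m\|_{L^2}\le1,\qquad \lim_{m\to\infty}\sup_{P}\|\xi_m\|_{L^2}=0,\qquad \sup_{f\in B^*}\E f(\xi_m)^2\le\delta_m^2 .
\]
For $\delta_m=e^{-\sqrt m}$, such a problem satisfies Assumption \ref{A} for every $r$, with $\kappa$ independent of $P$.

\begin{thm}\label{lower}
Let $\X$ be infinite-dimensional, let $p=p(\X)$, and let $Y$ be any centred Gaussian vector in $\X$.
\\\textnormal{(i)} Let $1\le l\le n$. There is a $\delta$-Gaussian problem with limit $Y$ such that, for every estimator $T$, some $P$ and some $l$-contamination give
\[
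\Pp\Big(\sqrt n\,\|T-\theta\|\ge\tfrac1{68}\,l^{1/p-1/2}\Big)\ge\frac38 .
\]
\textnormal{(ii)} Let $1\le l_n\le n$ and $b_n=o(l_n^{1/p-1/2})$. There is a single $\delta$-Gaussian problem with limit $Y$ such that, for every sequence of estimators $T_n$, some fixed $P$ and some $l_n$-contaminations give
\[
\limsup_{n\to\infty}\Pp\big(\sqrt n\,\|T_n-\theta\|\ge b_n\big)\ge\frac38 .
\]
In both parts the positions of the outliers are independent of the sample.
\end{thm}

Thus, if $p(\X)<2$ and $l_n\to\infty$ however slowly, no procedure makes $\sqrt n(T_n-\theta)$ tight in every such problem. The failure occurs at a fixed distribution, so it also rules out pointwise asymptotic statements.

\begin{exmp}[Brownian limit]
Take $\X=C[0,1]$, let $Y$ be Brownian motion, and let $\delta_m=e^{-\sqrt m}$. At any fixed positive times, the joint law of $W_m$ is within $O(e^{-\sqrt m})$ of its limit in total variation. Let $l_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/2$. By Theorem 3.9 of \citet{PR}, the point-wise median of block estimates has Gaussian finite-dimensional limits at these times, at rate $\sqrt n$. Yet in the problem of Theorem \ref{lower}\textnormal{(ii)} with $b_n=n^{\gamma/2}/\log n$, every estimator loses at least the factor $b_n$ in the supremum norm along a subsequence, at some $P$. So no change of procedure can turn the finite-dimensional convergence in their Proposition 3.19 into weak convergence in $C[0,1]$.
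\end{exmp}

The last condition in the definition says little about functionals for which $f(Y)$ has tiny variance. One might hope that a scale-free condition restores the root-$n$ rate. Call a $\delta$-Gaussian problem \emph{strongly $\delta$-Gaussian} if
\[
\E f(\xi_m)^2\le\delta_m^2\,\E f(Y)^2\qquad\text{for all }f\in\X^*.
\]
Then, for every continuous linear map $A:\X\to\R^d$, the laws of $AW_m$ and $AY$ are within $\sqrt d\,\delta_m$ in total variation. Indeed, if $\Sigma$ is the covariance of $AY$, conditioning on $\xi_m$ bounds this distance by $\E|\Sigma^{-1/2}A\xi_m|$, with the inverse taken on the range of $\Sigma$. Even this condition is not enough, and neither are the convexity and smoothness conditions used for geometric quantiles.

\begin{thm}\label{strong}
For each $p\in(1,2)$ there is a separable, uniformly convex and uniformly smooth space $\G_p$ of type $p$ in which both conclusions of Theorem \ref{lower} hold with strongly $\delta$-Gaussian problems. The limit $Y$ is now part of the construction and satisfies $\|Y\|_{L^2}\le1$. The same conclusions hold in $C[0,1]$ with $p=1$.
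\end{thm}

\subsection{A matching procedure}\label{S32}

Put
\[
h=h_n=n^{r/(2r+1)},\qquad 1\le l\le h,\qquad\lambda=\sqrt{l/h},\qquad k=\lceil lh\rceil .
\]
Let $\psi_R(y)=\max(-R,\min(y,R))$. Given estimates $z_1,\dots,z_k$ from blocks of size $m$, the \emph{Huber estimate} of $f(\theta)$ with threshold $R$ is the midpoint of the zero set of the non-increasing function
\[
t\mapsto\sum_{i=1}^k\psi_R\big(\sqrt m\,(f(z_i)-t)\big).
\]
Using many blocks reduces the effect of outliers, but outside type 2 the block errors need not average out uniformly over $B^*$. We therefore use many blocks only for a finite set of functionals. The remaining part of each functional has small variance, and for it $4l$ blocks suffice.

Fix a dense sequence in $\X$ and a countable $\mathcal D\subset B^*$ with $\|x\|=\sup_{f\in\mathcal D}f(x)$. Every choice below is the first admissible element of a countable list, and is thus measurable. Suppose that $n\ge16h^2$; for smaller $n$ set $T=0$.
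\begin{enumerate}
\item From the second half of the sample form $k$ blocks of size $m_0=\lfloor n/(2k)\rfloor$. Let $H(f)$ be the corresponding Huber estimate with threshold $1$.
\item From the first half form $4l$ groups of size $m_1=\lfloor n/(8l)\rfloor$. Let $M(f)$ be the median of the values of $f$ at the $4l$ group estimates.
\item Within group $j$ form $2l$ blocks of size $m_2=\lfloor n/(16l^2)\rfloor$, with estimates $z_{j,1},\dots,z_{j,2l}$. Define the seminorm
\[
s_j(f)=\frac1l\sum_{i=1}^l\sqrt{m_2/2}\,\big|f(z_{j,2i}-z_{j,2i-1})\big|.
\]
Among the subsets of $\mathcal D$ with at most $2^l$ elements, choose $\F_j$ minimizing the covering radius $\sup_{f\in\mathcal D}\min_{g\in\F_j}s_j(f-g)$ to within $1/n$. Let $\pi_jf\in\F_j$ be nearest to $f$ in $s_j$.
\item Let $\Phi(f)$ be the median over $j\le4l$ of
\[
\Phi_j(f)=H(\pi_jf)+M(f-\pi_jf).
\]
Choose $T\in\X$ minimizing $\sup_{f\in\mathcal D}|f(T)-\Phi(f)|$ to within $1/n$.
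\end{enumerate}
The procedure uses $l$, $r$ and evaluations of the initial estimator. It does not use $\mathcal P$, $Y$, $\kappa$ or the type of $\X$. From now on $C$ denotes constants that depend only on $r$ and $\kappa$.

\begin{thm}\label{upper}
Let Assumption \ref{A} hold, and let $1\le l\le h$ and $x>0$.
\\\textnormal{(i)} Under every $l$-contamination,
\[
\Pp\big(\sqrt n\,\|T-\theta\|>x\big)\le C\,\frac{\tau(l)v+\lambda}{x}+\frac C{\sqrt h}.
\]
\textnormal{(ii)} There is an estimator $T'$, built from the same inputs, that satisfies this bound with $\tau(l)$ replaced by $1$ under every independent $l$-contamination.
\end{thm}

Fix $r>0$ and $\kappa\ge1$. The minimax error of a problem is the infimum of those $x$ for which some estimator has $\Pp(\|T-\theta\|>x)\le1/4$ for all $P$ and all $l$-contaminations. Let $\mathcal R_n(l)$ be its supremum over the problems that satisfy Assumption \ref{A} with these constants at every $P$.

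\begin{co}\label{minimax}
Let $\X$ be infinite-dimensional and let $p=p(\X)$. For $n\ge n_0(r,\kappa)$ and $1\le l\le n^{r/(2r+1)}$,
\[
\tfrac1{68}\,l^{1/p-1/2}\le\sqrt n\,\mathcal R_n(l)\le C\tau(l).
\]
If $\X$ has type $p$, the two bounds agree up to a constant. In general both are $l^{1/p-1/2+o(1)}$ as $l\to\infty$.
\end{co}

\subsection{Recovering the Gaussian limit}\label{S33}

\begin{thm}\label{clt}
Fix $r>0$ and integers $1\le l_n=o(n^{r/(2r+1)})$. Consider either of the following cases:
\\\textnormal{(i)} $\X$ has type $2$ and the $l_n$-contaminations are arbitrary;
\\\textnormal{(ii)} $\X$ is any separable Banach space and the $l_n$-contaminations are independent.
\\There are estimators $T_n$, built only from $(l_n)$, $r$ and the initial estimator, such that
\[
\sqrt n\,(T_n-\theta)\stackrel d\to Y\quad\text{in }\X
\]
whenever Assumption \ref{A} holds with this $r$ and some $\kappa$.
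\end{thm}

\begin{exmp}[Lebesgue spaces]
Let $r=1/2$ and $l_n\to\infty$ with $l_n=o(n^{1/4})$. For $1\le q<\infty$, Theorems \ref{lower} and \ref{clt} show that a procedure preserving the Gaussian limit in $L_q[0,1]$, under Assumption \ref{A} and arbitrary $l_n$-contamination, exists if and only if $q\ge2$.
\end{exmp}

\begin{rem}
For $r=1/2$ the range $l\le n^{1/4}$ is natural: beyond this order the minimax root-$n$ rate already fails for a real mean with three moments \citep{Minsker18}. Assumption \ref{A} asks for moments and for uniformity over $B^*$, which the coordinate-wise conditions of \citet{PR} do not. Our procedures are not computationally efficient. We do not decide whether Theorem \ref{clt}\textnormal{(i)} extends to spaces with $p(\X)=2$ that fail to have type $2$.
\end{rem}

\section{Hidden codewords and finite classes of functionals}\label{S4}

In this section we present the two tools behind Section \ref{S3}.

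\subsection{Hidden codewords}\label{S41}

Fix $1\le l\le n$, $p\in[1,2]$ and $a\in(0,1]$. Let $w$ be the integer with $16n\le2^w<32n$, and set
\[
\rho=2^{-w},\quad\alpha=\frac l{16n},\quad D=nw,\quad\Delta=\frac{a\,l^{1/p-1/2}}{17\sqrt n},\quad K^2=\sup_{m\ge1}\frac{me^{-m\alpha}}{\rho\,\delta_m^2}.
\]
Then $\Delta\le a$ and $K<\infty$. None of these quantities depends on the dimension $d\ge w$ that we now introduce.

Let $\Omega=\mathbb F_2^d$, with uniform probability measure $\mu$. Let $\mathcal Q$ be the Reed--Muller code of all polynomial functions $Q:\Omega\to\mathbb F_2$ of degree at most $D$. Counting monomials gives $\log_2|\mathcal Q|\le(d+1)^D$. Put $\chi_Q=(-1)^Q$ and
\[
\|x\|_u=\max_{Q\in\mathcal Q}\Big|\int x\chi_Q\,d\mu\Big|\le\|x\|_{L_1(\mu)} .
\]
This is the weak uniformity norm of additive combinatorics \citep[see][]{GT}. Suppose that $J:\R^\Omega\to\X$ is linear and
\begin{equation}\label{J}
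\tfrac12\|x\|_u\le\|Jx\|\le\|x\|_{L_p(\mu)}\qquad\text{for all }x .
\end{equation}

We define a problem indexed by $Q\in\mathcal Q$, with parameter $\theta_Q=\Delta J\chi_Q$. An observation is a triple $(A,Q|_A,L)$. The \emph{window} is $A=\{\omega:\Lambda\omega=z\}$, where $\Lambda\in\mathbb F_2^{w\times d}$ and $z\in\mathbb F_2^w$ are independent and uniform. Independently of $A$, the \emph{label} $L$ equals $Q$ with probability $\alpha$ and is blank otherwise. With $S_m=A_1\cup\dots\cup A_m$ and $\rho_m=1-(1-\rho)^m$, let
\[
Z_m=\begin{cases}\theta_{L_i}&\text{if $L_i$ is the first non-blank label},\\ \Delta\rho_m^{-1}J(\chi_Q\mathbf 1_{S_m})&\text{if all $m$ labels are blank}.\end{cases}
\]
The second line uses only observed values of $Q$. On inputs whose windows disagree we set $Z_m=0$. Write $\xi_m=\sqrt m(Z_m-\theta_Q)$, and let $G\in\R^\Omega$ have independent $N(0,1)$ coordinates.

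\begin{pro}\label{block}
\textnormal{(i)} The vector $\xi_m$ is centred, and $\|\xi_m\|_{L^2}\le ae^{-m\alpha/4}$.
\\\textnormal{(ii)} For all $f\in\X^*$,
\[
\E f(\xi_m)^2\le\delta_m^2K^2\,\E f(JG)^2\le\delta_m^2K^22^{-d}\|f\|^2 .
\]
\textnormal{(iii)} For each $Q$ there is an $l$-contamination, with positions independent of the sample, such that the following holds. If $Q$ is uniform on $\mathcal Q$, every randomized estimator satisfies $\Pp(\|T-\theta_Q\|\ge\Delta/4)\ge3/8$.
\end{pro}

Increasing $d$ thus makes every projection of $\xi_m$ negligible, while the bounds in (i) and (iii) stay the same.

\subsection{Finite classes of functionals}\label{S42}

We use the notation of Section \ref{S32}. The first result shows that the geometry of $\X$ plays no role for a fixed class of $e^{O(l)}$ functionals.

\begin{lem}\label{finite}
Let Assumption \ref{A} hold, with $1\le l\le h$ and $n\ge16h^2$. Let $\F\subset B^*$ be deterministic with $|\F|\le2^{8l}$, and let $x>0$. There is an event, determined by the clean second half of the sample and of probability at least $1-C(v+\lambda)/x-C/\sqrt h$, on which
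\[
\sqrt n\max_{f\in\F}|H(f)-f(\theta)|\le x
\]
for every way of changing at most $l$ observations.
\end{lem}

For the second result let $1\le l=l_n=o(h_n)$. Let $H_n(f)$ be the Huber estimate with threshold $R=\lambda^{-1/2}$, computed from $k$ blocks of size $\lfloor n/k\rfloor$ of the whole sample.

\begin{lem}\label{fdd}
Fix $q\in\mathbb N$ and $\kappa>0$. The Prokhorov distance in $\ell_\infty^q$ between the laws of
\[
\big(\sqrt n\,(H_n(f_j)-f_j(\theta))\big)_{j\le q}\quad\text{and}\quad\big(f_j(Y)\big)_{j\le q}
\]
tends to zero. The convergence is uniform over $f_1,\dots,f_q\in B^*$, over $l_n$-contaminations, and over all problems and distributions satisfying Assumption \ref{A} with constants $r,\kappa$.
\end{lem}

\section{Appendix}

\section*{Proofs of Section \ref{S31}}

\begin{proof}[Proof of Theorem \ref{lower}]
We begin with (ii). Put $a_j=2^{-j}$ for $j\ge1$, and choose $n_1<n_2<\cdots$ with
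\[
b_{n_j}\le a_j\,l_{n_j}^{1/p-1/2}/68 .
\]
Take the problem of Section \ref{S41} with $(n,l,a)=(n_j,l_{n_j},a_j)$, and with $d_j$ so large that $K_j^22^{-d_j}\le a_j^2$. The Maurey--Pisier theorem gives $J_j$ with $\frac12\|x\|_{L_p(\mu)}\le\|J_jx\|\le\|x\|_{L_p(\mu)}$, which implies (\ref{J}).

The combined problem is indexed by $\nu\in\X$ and $(Q_j)_{j\ge1}$, and its parameter is $\theta=\nu+\sum_j\theta_{Q_j}$. The series converges because $\|\theta_{Q_j}\|\le a_j$. An observation has independent components: a copy of $\nu+Y$, and one observation from each problem $j$. The initial estimator is the mean of the Gaussian components plus $\sum_jZ_m^{(j)}$. By Proposition \ref{block}(i) this series converges absolutely almost surely; where it diverges we replace it by zero.

Then $W_m\stackrel d=Y+\xi_m$, where $\xi_m=\sum_j\xi_m^{(j)}$ is independent of $Y$ and has independent centred terms. By Proposition \ref{block},
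\[
\|\xi_m\|_{L^2}\le\sum_ja_je^{-m\alpha_j/4},\qquad\sup_{f\in B^*}\E f(\xi_m)^2\le\delta_m^2\sum_ja_j^2\le\delta_m^2 .
\]
The first bound is at most $1$ and tends to zero. So the problem is $\delta$-Gaussian.

Now let $\nu=0$ and draw the $Q_j$ independently and uniformly. At sample size $n_j$, contaminate component $j$ as in Proposition \ref{block}(iii). The other components and their parameters are independent of problem $j$. Hence $T_{n_j}-\sum_{i\ne j}\theta_{Q_i}$ is a randomized estimator of $\theta_{Q_j}$. Since $\sqrt{n_j}\Delta_j/4\ge b_{n_j}$, the prior mean of
\[
\Pp\big(\sqrt{n_j}\,\|T_{n_j}-\theta\|\ge b_{n_j}\,\big|\,Q_1,Q_2,\dots\big)
\]
is at least $3/8$. By Fatou's lemma for bounded functions, the same holds for the upper limit of these probabilities as $j\to\infty$. So the upper limit is at least $3/8$ for some fixed sequence $(Q_j)$.

For (i), use a single component with $a_1=1$.
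\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
For $d,D\ge1$ extend $\|\cdot\|_u$ to $\mathbb C^{\mathbb F_2^d}$ by the same formula. It is a norm, since the functions $\chi_Q$ include the Walsh basis. Let $\G_1$ be the $\ell_2$-sum of these spaces over all $(d,D)$, and let $\mathbb H$ be the $\ell_2$-sum of the corresponding spaces $L_2(\mu)$. The inclusion $\mathbb H\subset\G_1$ is a contraction.

For $1<p<2$ put $\vartheta=2-2/p$. Let $\G_p$ be the complex interpolation space $[\G_1,\mathbb H]_\vartheta$, regarded as a real space. Such interpolation with a Hilbert space is classical \citep{Pisier}. The space is separable, and for $x\in\mathbb H$,
\begin{equation}\label{interp}
\|x\|_{\G_1}\le\|x\|_{\G_p}\le\|x\|_{\G_1}^{1-\vartheta}\|x\|_{\mathbb H}^{\vartheta}.
\end{equation}
We use the vector-valued Riesz--Thorin theorem \citep[Theorems 4.1.2 and 5.1.2]{BL} three times.

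First, $(x_i)\mapsto\sum_i\varepsilon_ix_i$ is a contraction from $\ell_1(\G_1)$ to $L^2(\G_1)$ and from $\ell_2(\mathbb H)$ to $L^2(\mathbb H)$. Hence $\G_p$ has type $p$.

Second, $(x,y)\mapsto(x+y,x-y)$ has norm $2$ on $\ell_1^2(\G_1)$ and on $\ell_\infty^2(\G_1)$, and norm $\sqrt2$ on $\ell_2^2(\mathbb H)$. Hence in $\G_p$,
\[
\|x+y\|^q+\|x-y\|^q\le2^{q/p}\big(\|x\|^q+\|y\|^q\big),\qquad q\in\{p,\ p/(p-1)\}.
\]
These two inequalities give uniform smoothness and uniform convexity, respectively.

Third, the inclusion $J$ of the summand $(d,D)$ is a contraction from $L_1(\mu)$ to $\G_1$ and from $L_2(\mu)$ to $\mathbb H$, and hence from $L_p(\mu)$ to $\G_p$. With (\ref{interp}), this shows that its restriction to real vectors satisfies (\ref{J}). The same is true for $p=1$ and $\vartheta=0$. In that case we compose $J$ with a linear isometry of $\G_1$ into $C[0,1]$, given by the Banach--Mazur theorem.

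Each variable $\int G\chi_Q\,d\mu$ is $N(0,2^{-d})$. The Gaussian maximal inequality, (\ref{interp}) and H\"older's inequality give, for fixed $D$,
\[
\E\|JG\|^2\le\big(\E\|G\|_u^2\big)^{1-\vartheta}\le\big(C(d+1)^D2^{-d}\big)^{1-\vartheta}\to0\qquad\text{as }d\to\infty .
\]
Repeat the proof of Theorem \ref{lower} with these maps, taking $d_j$ so large that also $K_j\|J_jG_j\|_{L^2}\le a_j$. Let $Y=\sum_jK_jJ_jG_j$, with independent $G_j$. Then $\|Y\|_{L^2}\le1$, and Proposition \ref{block}(ii) gives
\[
\E f(\xi_m)^2\le\delta_m^2\sum_jK_j^2\,\E f(J_jG_j)^2=\delta_m^2\,\E f(Y)^2.\qedhere
\]
\end{proof}

\section*{Proofs of Section \ref{S32}}

If $n\ge16h^2$, all block sizes $m$ used above are at least $n/(32h^2)=h^{1/r}/32$. So there is $\eta\le C/h$ such that, for these sizes and all $f\in\X^*$,
\begin{equation}\label{sizes}
d_1(f(W_m),f(Y))\le\eta\|f\|,\qquad\sqrt k\,\eta+\sqrt{l\eta}+l/\sqrt k\le C\lambda .
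\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
If $n<16h^2$, then $h$ is bounded in terms of $r$ and the claims are trivial. So assume $n\ge16h^2$.

(i) In the analysis, let $s_j$, $\F_j$ and $\pi_j$ be computed from the clean sample. They agree with those used by the procedure for the untouched groups, of which there are at least $3l$. Let $W^{(j)}$ be the clean normalized error of group $j$. Put $s(f)=\E|f(Y)|$ and
\[
\Gamma_0=\sup_{f\in B^*}\Big|\frac1{4l}\sum_{j=1}^{4l}|f(W^{(j)})|-s(f)\Big|,\qquad\Gamma_j=\sup_{f\in B^*}|s_j(f)-s(f)| .
\]
For i.i.d.\ vectors $U_1,\dots,U_N$, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_{f\in B^*}\Big|\frac1N\sum_i|f(U_i)|-\E|f(U_1)|\Big|\le\frac4N\E\Big\|\sum_i\varepsilon_iU_i\Big\|\le\frac{4\tau(N)\|U_1\|_{L^2}}{\sqrt N}.
\]
If $Y'$ is an independent copy of $Y$, then $(Y-Y')/\sqrt2\stackrel d=Y$. Hence (\ref{sizes}) yields
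\begin{equation}\label{Gamma}
\sqrt l\,\E\Gamma_j\le C(\tau(l)v+\lambda),\qquad0\le j\le4l .
\end{equation}

By Sudakov's inequality \citep[Theorem 3.18]{LT}, a subset of $\mathcal D$ that is $t$-separated in $s$ has at most $\exp(Cv^2/t^2)$ elements. So some subset of size at most $2^l$ has $s$-covering radius at most $Cv/\sqrt l$. Comparing $\F_j$ with this subset, we get
\begin{equation}\label{net}
\sup_{f\in\mathcal D}s(f-\pi_jf)\le Cv/\sqrt l+4\Gamma_j+1/n .
\end{equation}

For any $g\in\X^*$, at least $2l$ of the values defining $M(g)$ are at least as far from $g(\theta)$ as $M(g)$ is. At least $l$ of them come from untouched groups. Therefore
\[
\sqrt{m_1}\,|M(g)-g(\theta)|\le\frac1l\sum_{j=1}^{4l}|g(W^{(j)})|\le4\big(s(g)+\|g\|\Gamma_0\big).
\]
Since $n/m_1\le16l$, this and (\ref{net}) give
\[
\sqrt n\sup_{f\in\mathcal D}\big|M(f-\pi_jf)-(f-\pi_jf)(\theta)\big|\le V_j:=C\big(v+\sqrt l\,(\Gamma_0+\Gamma_j+1/n)\big).
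\]
The variable $V_j$ depends only on clean data, and $\E V_j\le C(\tau(l)v+\lambda)$ by (\ref{Gamma}).

Let $\mathcal A_j$ be the intersection of $\{V_j\le x\}$ with the event of Lemma \ref{finite} for $\F_j$. The lemma applies conditionally on the clean first half, so
\[
\Pp(\mathcal A_j^c)\le\beta:=C(\tau(l)v+\lambda)/x+C/\sqrt h .
\]
By Markov's inequality, with probability at least $1-4\beta$ fewer than $l$ of these events fail. Then, for more than $2l$ indices $j$, the group is untouched and $\mathcal A_j$ holds. For these indices $\sqrt n\sup_{f\in\mathcal D}|\Phi_j(f)-f(\theta)|\le2x$, so the median $\Phi$ satisfies the same bound. By the definition of $T$,
\[
\sqrt n\,\|T-\theta\|\le4x+n^{-1/2}\le4x+\lambda .
\]
Rescaling $x$ proves (i), because the claim is trivial for $x\le5\lambda$.

(ii) For each choice of $3l$ of the $4l$ groups, apply $Z_{3lm_1}$ to their union. This gives at most $2^{4l}$ candidates. For each pair $z,z'$ of candidates choose $f\in\mathcal D$ with $f(z-z')\ge\|z-z'\|/2$, and let $\F$ be the set of these functionals. Let $T'$ be a candidate $z$ minimizing $\max_{f\in\F}|f(z)-H(f)|$.

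Condition on the positions and values of the outliers. The clean observations remain i.i.d. Some fixed choice of $3l$ groups is untouched, and its candidate $z^*$ satisfies $\sqrt n\,\E\|z^*-\theta\|\le Cv$. The class $\F$ is now a function of the clean first half, so Lemma \ref{finite} applies to it conditionally. Finally,
\[
\tfrac12\|T'-z^*\|\le\max_{f\in\F}|f(T'-z^*)|\le2\max_{f\in\F}|f(z^*)-H(f)|\le2\|z^*-\theta\|+2\max_{f\in\F}|H(f)-f(\theta)| .
\]
Markov's inequality and Lemma \ref{finite} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
Use Theorem \ref{lower}(i) with $Y=0$ and $\delta_m=m^{-r}$, and Theorem \ref{upper}(i). The last two claims follow from (\ref{tau}), applied to every type that $\X$ has.
\end{proof}

\section*{Proofs of Section \ref{S33}}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $E_d$ be the span of the first $d$ points of a dense sequence. Choose finite sets $\mathcal G_d\subset B^*$ with $\max_{g\in\mathcal G_d}|g(e)|\ge\|e\|/2$ for $e\in E_d$. Let $d_n\to\infty$ so slowly that the supremum of the distances in Lemma \ref{fdd}, with $q=|\mathcal G_{d_n}|$ and $\kappa=d_n$, tends to zero. This choice does not depend on the problem. Write $E=E_{d_n}$ and $\mathcal G=\mathcal G_{d_n}$. By Strassen's coupling theorem there are, on an extended probability space, vectors $Y_n\stackrel d=Y$ such that $\theta_n=\theta+Y_n/\sqrt n$ satisfies
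\begin{equation}\label{couple}
\max_{g\in\mathcal G}|H_n(g)-g(\theta_n)|=o_P(n^{-1/2}).
\end{equation}

The image of the problem in $\X/E$ satisfies Assumption \ref{A} with the same constants, and with $v$ replaced by
\[
v_n=\sup_m\|\operatorname{dist}(W_m,E)\|_{L^2}.
\]
The functions $\operatorname{dist}(\cdot,E_d)$ tend to zero uniformly on compact sets. Tightness of $(W_m)$ and uniform integrability therefore give $v_n\to0$. Also $\lambda\to0$.

Apply Theorem \ref{upper} in $\X/E$. In case (i) use its first part, noting that $\tau(l_n)$ is at most the type 2 constant of $\X$. In case (ii) use its second part. Lift the estimator to a point $\widetilde T_n$ of the dense sequence, with quotient error at most $1/n$. Then
\[
\operatorname{dist}(\widetilde T_n-\theta,E)=o_P(n^{-1/2}).
\]
Choose $T_n\in\widetilde T_n+E$ minimizing $\max_{g\in\mathcal G}|g(T_n)-H_n(g)|$ to within $1/n$.

Since $\operatorname{dist}(Y_n,E)\to0$ in probability, there is $t_n\in\widetilde T_n+E$ with $\|t_n-\theta_n\|=o_P(n^{-1/2})$. By (\ref{couple}) the criterion is $o_P(n^{-1/2})$ at $t_n$, and hence at $T_n$. As $T_n-t_n\in E$,
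\[
\|T_n-t_n\|\le2\max_{g\in\mathcal G}|g(T_n-t_n)|=o_P(n^{-1/2}).
\]
Thus $\sqrt n(T_n-\theta)-Y_n\to0$ in probability.
\end{proof}

\section*{Proofs of Section \ref{S41}}

\begin{proof}[Proof of Proposition \ref{block}]
For $\omega\ne\omega'$ the pair $(\Lambda\omega-z,\Lambda\omega'-z)$ is uniform on $\mathbb F_2^{2w}$. So the events $\{\omega\in A\}$ are pairwise independent, with probability $\rho$. Passing to complements, the events $\{\omega\in S_m\}$ are pairwise independent, with probability $\rho_m$. Let $I_m$ be the indicator that all $m$ labels are blank. It is independent of $S_m$, its mean is at most $e^{-m\alpha}$, and
\begin{equation}\label{xi}
\xi_m=\sqrt m\,\Delta I_m\,J\big(\chi_Q(\rho_m^{-1}\mathbf 1_{S_m}-1)\big).
\end{equation}

(i) By (\ref{xi}), $\xi_m$ is centred. Since $2^{-d}\le\rho\le\rho_m$, pairwise independence gives $\E\mu(S_m)^2\le2\rho_m^2$. By Jensen's inequality, $\E\mu(S_m)^{2/p}\le2\rho_m^{2/p}$. Hence
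\[
\Big(\E\big\|\rho_m^{-1}\mathbf 1_{S_m}-1\big\|_{L_p(\mu)}^2\Big)^{1/2}\le\sqrt2\,\rho_m^{1/p-1}+1\le3\rho_m^{1/p-1}.
\]
Put $y=m\alpha$. From $(1-\rho)^m\le(1+m\rho)^{-1}$ we obtain
\[
\rho_m^{-1}\le1+\frac1{m\rho}\le1+\frac{2l}y\le l\Big(1+\frac2y\Big).
\]
Using $0\le2-2/p\le1$ and $m=16ny/l$, we conclude that
\[
\E\|\xi_m\|^2\le9m\Delta^2e^{-y}\,l^{2-2/p}\Big(1+\frac2y\Big)=\frac{144}{289}\,a^2(y+2)e^{-y}\le a^2e^{-y/2}.
\]

(ii) Write $f(Jx)=\sum_\omega c_\omega x(\omega)$, so that $\E f(JG)^2=\sum_\omega c_\omega^2$. By (\ref{xi}) and pairwise independence,
\[
\E f(\xi_m)^2=m\Delta^2(1-\alpha)^m(\rho_m^{-1}-1)\sum_\omega c_\omega^2\le\delta_m^2K^2\sum_\omega c_\omega^2 .
\]
Since $p\le2$, (\ref{J}) gives $\sum_\omega c_\omega^2=f(Jc)\le\|f\|(2^{-d}\sum_\omega c_\omega^2)^{1/2}$. Thus $\sum_\omega c_\omega^2\le2^{-d}\|f\|^2$.

(iii) Let $U=\Omega\setminus S_n$. Over $\mathbb F_2$, the indicator of a window is a product of $w$ affine functions. So $\mathbf 1_U=\prod_{i\le n}(1+\mathbf 1_{A_i})$ has degree at most $nw=D$, and
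\[
Q'=Q+\mathbf 1_U\in\mathcal Q .
\]
The codewords $Q$ and $Q'$ agree on every window. Given the windows, $(Q,Q')$ has the same law as $(Q',Q)$, because $Q$ is uniform.

Mark each index independently with probability $\alpha'=\alpha/(1+\alpha)$, and replace the label at each marked index by $Q'$. For now ignore the budget $l$. Given $Q$ and the windows, the new labels are i.i.d. Each is a forged copy of $Q'$ with probability $\alpha'$, a genuine copy of $Q$ with probability $(1-\alpha')\alpha=\alpha'$, and blank otherwise. So the joint law of the altered data, $Q$ and $Q'$ is invariant under exchanging $Q$ with $Q'$.

By (\ref{J}),
\[
\|\theta_Q-\theta_{Q'}\|=2\Delta\|J(\chi_Q\mathbf 1_U)\|\ge\Delta\,\mu(U).
\]
Markov's inequality gives $\Pp(\mu(U)<1/2)\le2n\rho\le1/8$. When $\mu(U)\ge1/2$, any point is at distance at least $\Delta/4$ from $\theta_Q$ or from $\theta_{Q'}$. By symmetry, $\Pp(\|T-\theta_Q\|\ge\Delta/4)\ge7/16$.

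Finally, if more than $l$ indices are marked, leave the sample unchanged. This has probability at most $n\alpha/l=1/16$, which leaves the bound $3/8$. The set $O$ depends only on the marks.
\end{proof}

\section*{Proofs of Section \ref{S42}}

\begin{proof}[Proof of Lemma \ref{finite}]
Write $\psi=\psi_1$ and $\sigma(f)=\|f(Y)\|_{L^2}$, and add $0$ to $\F$. Let $W^{(i)}$ and $\widetilde W^{(i)}$ be the clean and contaminated normalized errors of block $i$. Put $t=\min(1/2,x\sqrt{m_0/n})$ and
\[
\Psi_f=\frac1{\sqrt k}\sum_{i=1}^k\big[\psi(f(W^{(i)})-t)-\E\psi(f(W^{(i)})-t)\big].
\]
Note that $\Psi_0=0$. We first show that
\begin{equation}\label{chain}
\E\max_{f\in\F}|\Psi_f|\le C(v+\lambda).
\end{equation}
The function $\min(y^2,4)$ is $4$-Lipschitz. So for $f,g\in B^*$, (\ref{sizes}) gives
\[
\E\big(\psi(f(W^{(1)})-t)-\psi(g(W^{(1)})-t)\big)^2\le\E\min\big((f-g)(W^{(1)})^2,4\big)\le\sigma(f-g)^2+8\eta .
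\]
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bern}
|\Psi_f-\Psi_g|\le\sqrt{2u}\,\big(\sigma(f-g)+\sqrt{8\eta}\big)+4u/\sqrt k .
\end{equation}

The majorizing measure theorem \citep[Theorem 2.4.1]{Tal} gives sets $\mathcal N_j\subset\F$, with $|\mathcal N_j|\le2^{2^j}$, and points $f_j\in\mathcal N_j$ for each $f\in\F$, such that
\[
\sum_{j\ge0}2^{j/2}\sigma(f-f_j)\le C\,\E\max_{g\in\F}g(Y)\le Cv .
\]
At a further cost of $v$ we may take $f_0=0$. We may also take $f_{j_*}=f$, where $j_*$ is the least integer with $2^{j_*}\ge8l+1$. There are at most $2^{2^{j+1}}$ pairs $(f_j,f_{j-1})$. Apply (\ref{bern}) to each of them with $u=y2^j$, where $y\ge3$, and sum over $1\le j\le j_*$. With probability at least $1-Ce^{-y}$,
\[
\max_{f\in\F}|\Psi_f|\le Cy\big(v+\sqrt{l\eta}+l/\sqrt k\big).
\]
Integrating in $y$ and using (\ref{sizes}) proves (\ref{chain}).

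Since $f(Y)$ is centred normal with variance at most $\kappa^2$, and $t\le1/2$,
\[
\E\psi(f(Y)-t)=-\int_0^t\Pp(|f(Y)-y|<1)\,dy\le-c_0t
\]
for some $c_0=c_0(\kappa)>0$. Each altered block changes one term by at most $2$. Therefore, for all $f\in\F$,
\[
\frac1{\sqrt k}\sum_i\psi(f(\widetilde W^{(i)})-t)\le\max_{g\in\F}|\Psi_g|+\sqrt k\,\eta+\frac{2l}{\sqrt k}-c_0t\sqrt k .
\]
When the right side is negative, monotonicity gives $H(f)-f(\theta)\le t/\sqrt{m_0}\le x/\sqrt n$ for all $f\in\F$. As $k\ge h$ and $km_0\ge n/4$, we have $t\sqrt k\ge\frac12\min(\sqrt h,x)$. By (\ref{sizes}), (\ref{chain}) and Markov's inequality, the right side fails to be negative with probability at most
\[
\frac{C(v+\lambda)}{\min(\sqrt h,x)}\le\frac{C(v+\lambda)}x+\frac C{\sqrt h}.
\]
Applying the same argument to $-\F$ gives the lower deviation bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fdd}]
Let the problem, the distribution, the functionals and the contamination depend on $n$. Passing to subsequences, we may assume that the covariance of $(f_j(Y))_{j\le q}$ converges to some $\Sigma$. It then suffices to prove convergence to $N(0,\Sigma)$.

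Let $m=\lfloor n/k\rfloor$, define $W^{(i)}$ and $\widetilde W^{(i)}$ as above for these blocks, and put $S=k^{-1/2}\sum_iW^{(i)}$. For any $f=f_n\in B^*$, (\ref{sizes}) gives a coupling with i.i.d.\ variables $N_i\stackrel d=f(Y)$ such that
\begin{equation}\label{W1}
\frac1{\sqrt k}\sum_i\E|f(W^{(i)})-N_i|\le\sqrt k\,\eta\le C\lambda\to0 .
\end{equation}
By the Cram\'er--Wold device, $(f_j(S))_{j\le q}\stackrel d\to N(0,\Sigma)$.

Fix $x\in\R$ and let $\phi(y)=y-\psi_R(y)$. This function is odd, $1$-Lipschitz and zero on $[-R,R]$. Since $R\to\infty$ and $\E N_1^2\le\kappa^2$, for large $n$ we have
\[
\sqrt k\,\big|\E\phi(N_1-x/\sqrt k)\big|\le|x|\,\Pp(|N_1|>R-1)\to0,\qquad\operatorname{Var}\phi(N_1-x/\sqrt k)\to0 .
\]
So $k^{-1/2}\sum_i\phi(N_i-x/\sqrt k)\to0$ in probability. The outliers change the normalized Huber sum by at most $2Rl/\sqrt k\le2\sqrt\lambda\to0$. Together with (\ref{W1}), this yields
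\[
\frac1{\sqrt k}\sum_i\psi_R\big(f(\widetilde W^{(i)})-x/\sqrt k\big)=f(S)-x+o_P(1).
\]
The left side is monotone in $x$, so the expansion is uniform on bounded intervals. Since $f(S)=O_P(1)$, every zero of the left side equals $f(S)+o_P(1)$. Thus $\sqrt{km}\,(H_n(f)-f(\theta))=f(S)+o_P(1)$. Finally $km/n\to1$, because $k=o(n)$.
\end{proof}

\end{document}
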